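# On the Effect of Packet Length on Rate-Adaptive Wireless Links under Jamming

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the game between a rate-adaptive Gaussian link and a jammer with peak and average power constraints when packets have finite length $n$. Each packet carries one message, and there is no feedback. The rate and the code are chosen with secret shared randomness, and the jammer may use any waveform independent of the transmission. For infinitely long packets, the value $C$ of the game is known to saturate when the jammer's average power reaches a threshold $J_{TH}$. We show that, for fixed powers and $n\to\infty$, this threshold also determines the cost of finite length. Above $J_{TH}$ the loss is of order $\sqrt{\log n/n}$. At or below $J_{TH}$ the value is $C+\kappa\log n/n+O(\log\log n/n)$, with $\kappa$ explicit. If the jammer's average power lies between the noise power and $J_{TH}$, then $\kappa>0$, so all sufficiently long finite packets do strictly better than the infinite-length limit. Strictly below $J_{TH}$, this performance requires on the order of $\sqrt{n\log n}$ different rates. We find the sharp constant, and the exponent of the loss when only a fixed fraction of that number is available.

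**Keywords:** jamming, rate adaptation, finite blocklength, game theory.

## 1. Introduction

A wireless link that cannot predict the interference on its next packet has to gamble on the coding rate. A jammer can exploit this by varying its power from packet to packet. Firouzbakht, Noubir and Salehi [1] modeled the situation as a zero-sum game. They found a threshold $J_{TH}<J_{Max}$ above which the jammer's average power is as harmful as constant use of its peak power $J_{Max}$. Their analysis, like its extensions [2, 3], treats a packet as delivered exactly when its rate does not exceed the capacity of the channel it meets. This leaves open how the game depends on the packet length.

Finite length is well understood on a fixed Gaussian channel. At a fixed error probability, the best rate has a dispersion term of order $n^{-1/2}$, followed by a gain of $\log n/(2n)$ [5, 6]. For adversarial channels, Hughes and Narayan [4] gave the first-order theory under peak and average power constraints. Dispersion results [7] and finite-length minimax bounds [8] are known for discrete alphabets and a single rate. The dispersion of nearest-neighbor decoding in non-Gaussian noise is given in [9].

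The work closest to ours is that of Yang, Durisi, Koch and Polyanskiy [10]. They showed that, for a fixed smooth quasi-static fading law, the best rate is within $O(\log n/n)$ of the outage capacity. Their theorem does not give the coefficient of this term. It also does not apply to a jammer, whose law is chosen adversarially for each $n$ and has an atom at equilibrium.

In this work, we ask how much the transmitter loses with packets of length $n$, and how many rates it needs at that length. For the model of Section 2, with fixed positive powers and $n\to\infty$, our contributions are the following.

- For $J_{Ave}>J_{TH}$, we show that the loss is $\sqrt{V\log n/n}+o(n^{-1/2})$, the same as against a jammer with no average power constraint.
- For $J_{Ave}\le J_{TH}$, we show that this loss disappears, and we find the exact coefficient of the remaining $\log n/n$ term. The term is a gain whenever $J_{Ave}$ is at least the noise power.
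- For $J_{Ave}<J_{TH}$, we find a sharp threshold $K_n^*=\frac{L}{2\pi}\sqrt{n\log n}$ for the number of rates, with $L$ explicit. With $\gamma K_n^*$ rates, the transmitter attains the optimal expansion if $\gamma>1$, and loses $n^{-(1+\gamma^2)/2+o(1)}$ if $0<\gamma<1$.

The upper bounds hold for all codes in the model, and the lower bounds hold against all jamming waveforms.

Sections 2 and 3 define the system and the game. Section 4 reduces the game to one on the real line. Section 5 treats the powerful jammer and the weak jammer, and Section 6 treats finite rate sets. Section 7 concludes. The coding estimates are proved in the Appendix.

**Table 1: Notation**

| Symbol | Description |
|---|---|
| $n$ | Packet length, in real channel uses |
| $P$, $N$ | Transmitter's power, noise power |
| $J_{Max}$, $J_{Ave}$, $J_{TH}$ | Peak, average and threshold jamming powers |
| $m$ | Effective jamming power |
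| $C$ | Value for infinitely long packets |
| $C_n$, $C_{n,K}$ | Value at length $n$; the same with at most $K$ rates |
| $\phi$, $\Phi$, $Q$ | Standard normal density, distribution function and tail |

## 2. System Model

The parameters $P,N>0$ and $0<J_{Ave}\le J_{Max}$ are fixed. Implied constants may depend on them, and $n$ is always sufficiently large. Logarithms are natural.

### 2.1 Channel Model

A packet $\mathbf x\in\mathbb R^n$ is received as $\mathbf x+\mathbf s+\mathbf Z$. Here $\mathbf s$ is the jamming signal and $\mathbf Z\sim\mathcal N(0,NI_n)$. Packets are decoded separately, and there is no feedback.

### 2.2 Jammer Model

The *power* of a jamming signal is $J=\|\mathbf s\|^2/n$. The jammer knows the transmitter's strategy, but its signal is independent of the realized code, the message and the noise. We call the signal *spherical* if, given its power, it is uniformly distributed on a sphere.

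### 2.3 Transmitter Model

A code of size $M$ consists of $M$ codewords satisfying $\|\mathbf x\|^2\le nP$, together with a decoder. Its rate is $(\log M)/n$, and the message is uniform. The transmitter and the receiver select the code, including its size, with shared randomness hidden from the jammer.

## 3. Game Model

### 3.1 The Strategy Sets and the Payoff Function

A transmitter strategy is a distribution over codes of length $n$. A jammer strategy is a distribution of $\mathbf s$ with $J\le J_{Max}$ almost surely and $\mathbb EJ\le J_{Ave}$. The transmitter's payoff is
$$\mathbb E\Big[\frac{\log M}{n}\,\mathbf 1\{\text{the message is decoded correctly}\}\Big].$$
Let $C_n$ be the supremum over transmitter strategies of the infimum of the payoff over jammer strategies. Define $C_{n,K}$ in the same way, using only transmitter strategies with at most $K$ different rates.

### 3.2 Infinitely Long Packets

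Put
$$R(t)=\frac12\log\Big(1+\frac P{N+t}\Big),\qquad \Psi(u)=u-R(u)\int_0^u\frac{dt}{R(t)}.$$
The function $\Psi$ is strictly increasing, and $\Psi(u)$ is the mean of the distribution function $R(u)/R(t)$, $0\le t\le u$. The threshold of [1, Section 6] is $J_{TH}=\Psi(J_{Max})$.

Define the effective jamming power $m$ by $\Psi(m)=\min\{J_{Ave},J_{TH}\}$, and put $C=R(m)$. This is the continuum limit of the game value found in [1].

## 4. Game Characterization

At length $n$, a packet does not fail at a sharp level of jamming power. Near the level $t$, the transition has width $\sigma(t)/\sqrt n$, where
$$\sigma(t)^2=\frac{4(N+t)^3}{P}+2N(N+2t).$$
The corresponding dispersion is $V(t)=R'(t)^2\sigma(t)^2$, which has the form found in [9].

We measure power in units of this width. For $t\in I=[-N/2,\,2J_{Max}]$, define the *position*
$$\tau(t)=\sqrt n\int_0^t\frac{du}{\sigma(u)}.$$
Let $j$ be the inverse of $\tau$, extended to $\mathbb R$ by its tangent lines at the endpoints. Then $j'\asymp n^{-1/2}$ and $j''=O(1/n)$. Put
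$$\eta=\frac{\log n}{2n},\qquad r(x)=R(j(x))+\eta\quad(x\in\tau(I)),\qquad \epsilon(d)=\frac{1}{\sqrt n\,(1+d^2)}.$$

**Lemma 1.** *There is a constant $c_0$ with the following properties. In both parts, $J$ ranges over $[0,J_{Max}]$ and $y=\tau(J)$.*

1. *For each $x\in\tau(I)$, there is a randomized code of a single size whose payoff against every signal of power $J$ is at least*
$$r(x)\,[\Phi(x-y)-c_0\epsilon(x-y)].$$
2. *For each $M$, there is an $x\in\tau(I)$, not depending on $J$, such that every code of size $M$ has payoff at most $r(x)\bar\Phi(x-y)$ against the spherical signal of power $J$. Here $\bar\Phi=\min\{1,\Phi+c_0\epsilon\}$.*

Lemma 1 says that each player effectively chooses a point on a line, and that the packet survives with probability close to $\Phi(x-y)$. It is proved in the Appendix. "Playing $x$" will mean using the code of part 1.

Throughout, $G$ is a standard normal variable, and
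$$b=\sqrt{\log n},\qquad b_1=b-\frac{4\log b}{b}.$$
The usual Gaussian tail estimates give
$$\phi(b)\asymp n^{-1/2},\qquad Q(b)\asymp b^{-1}n^{-1/2},\qquad Q(b_1)\asymp b^3n^{-1/2}.\tag{1}$$

## 5. Game Analysis

The jamming strategies in this section do not depend on the transmitter's strategy. Theorems 1 and 2 therefore remain true when the supremum and the infimum defining $C_n$ are interchanged.

### 5.1 Powerful Jammer

**Theorem 1.** *If $J_{TH}<J_{Ave}\le J_{Max}$, then, with $V=V(J_{Max})$,*
$$C_n=C-\sqrt{\frac{V\log n}{n}}+o(n^{-1/2}).$$

This is the back-off that the normal approximation [5] gives for throughput on a fixed channel of dispersion $V$. Any fixed excess of power over $J_{TH}$ imposes it in full.

*Proof.* Let $y_1=\tau(J_{Max})$. For $|z|\le b$,
$$r(y_1+z)=C-z\sqrt{V/n}+O(\eta).\tag{2}$$
If the transmitter plays $y_1+b$, then $x-y\ge b$ for every admissible power. Lemma 1, (1) and (2) give the lower bound.

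For the upper bound, let $p=(J_{Ave}-J_{TH})/(J_{Max}-J_{TH})>0$. The jammer sends a spherical signal. With probability $p$ its power is $J_{Max}$. Otherwise its power has distribution function $C/R(t)$ on $[0,J_{Max}]$. The mean power is $J_{Ave}$.

Consider a code, with position $x$ from Lemma 1(2). If $x\ge y_1+b_1$, its payoff is at most $r(y_1+b_1)$, which has the stated expansion.

Now let $x<y_1+b_1$. Under the second component of the jammer's mixture,
$$\mathbb E\bar\Phi(x-\tau(J))\le \Pr[J\le j(x+b)]+O(n^{-1/2})\le \frac{C}{R(j(x))}+O(b/\sqrt n).$$
The payoff against this component is thus at most $C+O(b/\sqrt n)$.

Against $J_{Max}$, the payoff is $O(n^{-1/2})$ if $x\le y_1-b$. Otherwise it is at most $C(1-Q(b_1))+O(b/\sqrt n)$. The total payoff is therefore at most $C-pCQ(b_1)+O(b/\sqrt n)$. By (1), this is less than $r(y_1+b_1)$. ∎

### 5.2 Weak Jammer

Define
$$A=\int_0^m\frac{dt}{R(t)},\qquad B=\int_0^m\frac{dt}{R(t)^2},\qquad D=\frac{|R'(0)|\sigma(0)^2}{R(0)^2}=\frac{N(2N+P)}{(N+P)R(0)^2}.$$
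For $J_{Ave}\le J_{TH}$, the definition of $m$ gives $m-J_{Ave}=CA$.

**Theorem 2.** *If $0<J_{Ave}\le J_{TH}$, then*
$$C_n=C+\kappa\,\frac{\log n}{n}+O\Big(\frac{\log\log n}{n}\Big),\qquad \kappa=\frac{C\,(B-D)}{2A}.\tag{3}$$
*The coefficient $\kappa$ is negative for sufficiently small $J_{Ave}$ and positive whenever $m\ge N$. In particular, if $N\le J_{Ave}\le J_{TH}$, then $C_n>C$ for all sufficiently large $n$.*

Two effects compete in (3). The term $B$ comes from the gain $\eta$ available at every rate. The term $D$ comes from the highest rates, which must be lowered to survive the noise on the packets that the jammer leaves alone. We prove the theorem by giving a strategy for each player.

**Lemma 2.** *Let $J_{Ave}\le J_{TH}$, and let $K$ be such that $h=(\tau(m)-b)/(K-\frac12)\le\frac12$. Put $\rho=e^{-2\pi^2/h^2}$. Then*
$$C_{n,K}\ge C+\kappa\frac{\log n}{n}-O\Big(\frac1n+\frac{\rho}{\sqrt n}\Big).$$

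*Proof.* Let $x_k=b+kh$ for $0\le k<K$, and set
$$w_0=j(b+h/2),\qquad w_k=j(x_k+h/2)-j(x_k-h/2)\quad(k\ge1).$$
These weights sum to $m$. The transmitter plays $x_k$ with probability $w_k/(A_nr(x_k))$, where $A_n=\sum_kw_k/r(x_k)$.

*The normalization.* Let $\delta=j(b)$, so that $\delta^2=2\sigma(0)^2\eta+o(1/n)$. The first two derivatives of $1/r$ are $O(n^{-1/2})$ and $O(1/n)$. On the cell of length $h$ centered at $x_k$, the integral of $(1/r(x)-1/r(x_k))j'(x)$ is $O(h^3n^{-3/2})$, because its linear term cancels. There are $O(\sqrt n/h)$ cells, and the half cell $[b,b+h/2]$ contributes $O(1/n)$. Hence
$$A_n=\int_0^m\frac{dt}{R(\max\{t,\delta\})+\eta}+O(1/n)=A-(B-D)\eta+O(1/n).\tag{4}$$

*The payoff against a given power.* Fix $J\in[0,J_{Max}]$. Put $y=\tau(J)$, $u=b-y$ and $X=y+G$. Then
$$\sum_kw_k\Phi(x_k-y)=m-\mathbb E\sum_{k:\,x_k<X}w_k.$$
Let $q$ be the $h$-periodic function equal to $b+h/2-x$ on $(b,b+h]$. We have $|q|\le\frac14$, and its Fourier series gives
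$$|\mathbb Eq(X)|\le\frac h\pi\sum_{k\ge1}\frac{\rho^{k^2}}k\le\rho.$$
The sum $\sum_{x_k<X}w_k$ vanishes for $X\le b$. For $X>b$, it is at most
$$j(X+q(X))= J+j'(y)\,(G+q(X))+O\big((1+G^2)/n\big).$$
Also $\sum_{k\ge1}w_k\epsilon(x_k-y)=O(1/n)$, since $w_k=O(h/\sqrt n)$ for $k\ge1$. By Lemma 1, the payoff is at least
$$A_n^{-1}\big[m-J+\Xi-O(1/n)\big],\tag{5}$$
where
$$\Xi=J\Phi(u)-j'(y)\Big(\phi(u)+\mathbb E[q(X)\mathbf 1\{X>b\}]\Big)-c_0w_0\epsilon(u).$$

We claim that $\Xi\ge-O(1/n+\rho/\sqrt n)$. We will use three facts:

- The expectation in $\Xi$ is at most $\rho+\Phi(u)/4$.
- The term $w_0\epsilon(u)$ is always $O(b/n)$, and it is $O(1/n)$ when $u^2\ge b$.
- For $y\le3b$, we have $J=j'(y)\,y\,(1+O(b/\sqrt n))$.

If $y\ge3b$, then $\phi(u)$ and $\Phi(u)$ are at most $n^{-2}$, and the claim follows.

If $2\le y\le3b$, the Mills ratio bound gives $\phi(u)/\Phi(u)\le1+\max\{-u,0\}\le y-1$. Therefore
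$$\Xi\ge j'(y)\big(\tfrac12\Phi(u)-\rho\big)-c_0w_0\epsilon(u).$$
This proves the claim when $u^2\ge b$. When $u^2<b$, we have $\Phi(u)\ge e^{-b}$, so $j'(y)\Phi(u)/2$ exceeds the last term.

If $0\le y\le2$, the expectation in $\Xi$ is at most $Q(u)\le\phi(u)$. Moreover, $J\Phi(u)\ge j'(y)y/2$ and
$$\phi(u)\le\phi(b)+y\,b\,\phi(b-2)\le\phi(b)+y/4.$$
Thus $\Xi\ge-2j'(y)\phi(b)-O(1/n)=-O(1/n)$. This proves the claim.

Finally, average (5) over any jammer strategy, and use (4) together with $m-\mathbb EJ\ge CA$. ∎

**Lemma 3.** *Let $J_{Ave}\le J_{TH}$. There is a law of $J$ on $[0,J_{Max}]$, with mean at most $J_{Ave}$, such that*
$$\sup_{x\in\tau(I)}r(x)\,\mathbb E\bar\Phi(x-\tau(J))\le C+\kappa\frac{\log n}n+O\Big(\frac{\log b}{n}\Big).$$
*On each compact subinterval of $(0,m)$, this law has a density bounded below uniformly for large $n$.*

*Proof.* Let $v=C+2\kappa\eta+c_1(\log b)/n$, with a constant $c_1$ to be chosen. Put $\Gamma(x)=v/r(x)$ on $\tau(I)$, and extend it by its tangent lines. Then $\Gamma'\asymp n^{-1/2}$ and $\Gamma''=O(1/n)$. Let
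$$a=b_1-1/b,\qquad a'=b_1+\sqrt{2\log b}.$$
Give the jammer's position $Y=\tau(J)$ the distribution function
$$F(y)=\begin{cases}0,&y<0,\\ \Gamma(a),&0\le y<a',\\ \min\{1,\Gamma(y)\},&y\ge a'.\end{cases}$$

*The mean power.* The largest power $m'$ solves $R(m')+\eta=v$, so $m'=m+O(\eta)$. We have
$$\mathbb EJ=\int_0^{m'}\Big(1-\frac v{R(t)+\eta}\Big)dt-\int_0^{a'}(\Gamma(a)-\Gamma(y))\,j'(y)\,dy.$$
The first integral equals $J_{Ave}-A(v-C)+CB\eta+O(\eta^2)$. The second equals
$$\frac{CD}{n}\cdot\frac{a^2-(a'-a)^2}{2}+o(1/n)=CD\eta+O\Big(\frac{\log b}n\Big).$$
By the definition of $\kappa$, it follows that $\mathbb EJ=J_{Ave}-(Ac_1+O(1))(\log b)/n$. For large $n$ the bound on the $O(1)$ term does not depend on $c_1$. We fix $c_1$ large enough that $\mathbb EJ\le J_{Ave}$.

*The payoff.* Apart from its atom at zero, $F$ has density $O(n^{-1/2})$ and one atom of mass $O(\sqrt{\log b/n})$. Hence, with $X=x+G$,
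$$\mathbb E\bar\Phi(x-Y)\le\Gamma(a)\bar\Phi(x)+\mathbb E\big[(\Gamma(X)-\Gamma(a))\mathbf 1\{X\ge a'\}\big]+O\Big(\frac{\log b}n\Big).\tag{6}$$
Since $r(x)\Gamma(x)=v$, it suffices to bound (6) by $\Gamma(x)+O((\log b)/n)$.

Suppose that $x\ge b_1$. Using $\bar\Phi\le1$, the first two terms of (6) sum to at most
$$\mathbb E\Gamma(X)-\mathbb E\big[(\Gamma(X)-\Gamma(a))\mathbf 1\{X<a'\}\big].$$
On the event $X<a'$, we have $|X-a|\le\max\{a'-a,|G|\}$. By Taylor's theorem, the last display equals
$$\Gamma(x)-\Gamma'(a)\,\mathbb E\big[(X-a)\mathbf 1\{X<a'\}\big]+O\Big(\frac{\log b}n\Big).$$
The truncated normal mean $\mathbb E[X\mid X<a']$ increases with $x$. At $x=b_1$ it equals $b_1-\phi(a'-b_1)/\Phi(a'-b_1)$, which is at least $b_1-1/b=a$. The subtracted term is therefore nonnegative, as required.

Suppose that $x<b_1$. The second term of (6) is then $O(n^{-1/2})$. If $x\ge-b$, the right side of (6) is at most $\Gamma(a)(1-Q(b_1))+O(n^{-1/2})$. By (1), this is less than $\Gamma(x)=\Gamma(a)+O(b/\sqrt n)$. If $x<-b$, the right side is $O(n^{-1/2})$, whereas $\Gamma$ is bounded away from zero on $\tau(I)$.

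*The peak power.* If $J_{Ave}<J_{TH}$, then $m'<J_{Max}$. If $J_{Ave}=J_{TH}$, replace $J$ by $\min\{J,J_{Max}\}$. This moves a mass $O(\eta)$ by $O(\sqrt n\,\eta)$ in position. Since $\bar\Phi$ is 1-Lipschitz, the payoff bound changes by $o(1/n)$.

The statement about the density follows directly from the formula for $F$. ∎

*Proof of Theorem 2.* Lemma 2 with $K=n$ gives the lower bound in (3). Spherical jamming with the law of Lemma 3 gives the upper bound, by Lemma 1(2).

As $J_{Ave}\to0$, we have $B\to0$ while $D$ stays fixed, so $\kappa$ is eventually negative. Next, $(N+P+t)R(t)$ decreases in $t$, because $(1+z)\log(1+z)/z$ increases in $z$. Thus $R(0)/R(t)\ge1+t/(N+P)$, and
$$R(0)^2B>m+\frac{m^2}{N+P}.$$
For $m\ge N$, the right side is at least $R(0)^2D$. The last assertion follows from $m>J_{Ave}$. ∎

The gain does not depend on accepting undetected errors. In the random code of Lemma 1, use only $\lfloor M/\log n\rfloor$ of the codewords, and discard the packet if the decoder selects any other. By symmetry, the undetected error probability is at most $1/\log n$. The cost in rate is $O(\log\log n/n)$, so (3) is unchanged.

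## 6. Discrete Case

We now limit the number of rates. Define
$$L=\int_0^m\frac{dt}{\sigma(t)},\qquad K_n^*=\frac L{2\pi}\sqrt{n\log n}.$$
For scale, $P=10N$ and $m=4N$ give $L\approx1.04$, so $K_n^*\approx50$ at $n=10^4$.

**Theorem 3.** *Let $0<J_{Ave}<J_{TH}$, and suppose that $K_n/K_n^*\to\gamma\in(0,\infty)$.*

1. *If $\gamma>1$, then $C_{n,K_n}$ has the expansion (3).*
2. *If $\gamma<1$, then $C-C_{n,K_n}=n^{-(1+\gamma^2)/2+o(1)}$.*

A finite rate set makes the payoff a staircase in $J$, and the jammer aims at the low points of the steps. Noise rounds off the steps. Theorem 3 identifies how close together they must be for the remaining ripple to be harmless.

The converse is related to approximation by finite Gaussian mixtures, for which Ma, Wu and Yang [11] determined the number of components up to constant factors. To obtain the sharp constant here, we use the classical device of bounding the atoms of a measure with a Fejér-type kernel.

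**Lemma 4.** *Let $J_{Ave}<J_{TH}$ and $0<\theta<1$. Suppose that, along a sequence of lengths $n\to\infty$, strategies with $K$ rates guarantee the payoff $C-\Delta$, where $\Delta=n^{-(1+\theta)/2}$. Then $\liminf K/K_n^*\ge\sqrt\theta$ along that sequence.*

*Proof.* Let the rates have probabilities $p_k$ and positions $x_k$, as given by Lemma 1(2). Put $w_k=p_kr(x_k)$, so that $\sum_kw_k=O(1)$. Define
$$g(y)=\sum_kw_k\Phi(x_k-y),\qquad \bar g(y)=\sum_kw_k\bar\Phi(x_k-y).$$

*Step 1: the payoff is nearly affine in $J$.* Every law on $[0,J_{Max}]$ with mean $J_{Ave}$ satisfies $\mathbb E\bar g(\tau(J))\ge C-\Delta$. A supporting line to the convex envelope at $J_{Ave}$ therefore gives a $\lambda$ with
$$\bar g(\tau(J))\ge\ell(J):=C-\Delta-\lambda(J-J_{Ave}),\qquad 0\le J\le J_{Max}.$$
Taking $J=0$ bounds $\lambda$ from above. At $J=J_{Max}$, the left side is at most $R(J_{Max})+o(1)$, and $R(J_{Max})<C$. This bounds $\lambda$ from below, so $\lambda\asymp1$.

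Under the law of Lemma 3, the nonnegative function $\bar g(\tau(J))-\ell(J)$ has expectation at most $\Delta+O(\eta)=O(\Delta)$. Fix a small $\beta>0$, and put
$$\mathcal I=\tau([\beta,m-\beta]),\qquad \mathcal I'=\tau([2\beta,m-2\beta]),\qquad e(y)=g(y)-\ell(j(y)).$$
The density bound in Lemma 3, together with $\int_{\mathbb R}|\bar g-g|\,dy=O(n^{-1/2})$, gives
$$\int_{\mathcal I}|e(y)|\,dy=O(n^{-\theta/2}).\tag{7}$$
On the whole line, $e(y)=O(1+|y|/\sqrt n)$.

*Step 2: removing the Gaussian smoothing.* Fix $0<\theta'<\theta''<\theta$, and let $\omega=b\sqrt{\theta'}$. Choose a Schwartz function $\psi_0\ge0$ of integral one, with Fourier transform supported in $[-1,1]$ and $\psi_0(0)\ge(1-\beta)/(2\pi)$. One such function is $|\hat f|^2/(2\pi\|f\|_2^2)$, where $f$ is a smooth approximation to the indicator of $[-\frac12,\frac12]$ supported in that interval.

We use two test functions, $\psi_1(u)=\omega\psi_0(\omega u)$ and $\psi_2=\phi*\phi$. Each can be written as $\chi*\phi$, where $\int\chi=1$ and
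$$|\chi(u)|+|\chi'(u)|\le n^{\theta'/2+o(1)}(1+|u|)^{-4}.\tag{8}$$
For $\psi_2$, take $\chi=\phi$. For $\psi_1$, take $\hat\chi(\xi)=\hat\psi_0(\xi/\omega)e^{\xi^2/2}$. Four integrations by parts in the inversion formula give (8), since $e^{\omega^2/2}=n^{\theta'/2}$.

Convolving the identity $e'=\lambda j'-\sum_kw_k\phi(\cdot-x_k)$ with $\chi$ gives
$$\sum_kw_k\psi_i(x-x_k)=\lambda(\chi*j')(x)-(\chi'*e)(x).$$
Let $H(x)=\int_{\mathcal I}|e(y)|(1+|x-y|)^{-4}dy$. For $x$ within distance $\log n$ of $\mathcal I'$, we obtain
$$\Big|\sum_kw_k\psi_i(x-x_k)-\lambda j'(x)\Big|\le n^{\theta'/2+o(1)}\big(H(x)+1/n\big).\tag{9}$$
Here we used (8), the bound $j''=O(1/n)$, and the fact that the complement of $\mathcal I$ is at distance of order $\sqrt n$ from $x$.

*Step 3: counting the rates.* Call $x\in\mathcal I'$ *good* if $H(x)\le n^{-(1+\theta'')/2}$. By (7) and Markov's inequality, the other points of $\mathcal I'$ have total length $o(\sqrt n)$.

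Fix a good $x$. Since $H(x')\le(1+|x-x'|)^4H(x)$, inequality (9) gives, uniformly for $|x'-x|\le\log n$,
$$\sum_kw_k\psi_i(x'-x_k)=(1+o(1))\,\lambda j'(x),\qquad i=1,2.\tag{10}$$
Take $i=1$ and $x'=x_k$. Because $\psi_1\ge0$, every $x_k$ within distance $\log n$ of $x$ has weight
$$w_k\le(1+o(1))\,\lambda j'(x)/\psi_1(0).$$
Now take $i=2$ and $x'=x$ in (10). The more distant $x_k$ contribute $O(e^{-(\log n)^2/4})$ in total. Inserting the bound on the remaining weights yields
$$\sum_k\psi_2(x-x_k)\ge(1-o(1))\,\psi_1(0).$$
Integrate over the good points. Since $\int\psi_2=1$,
$$K\ge(1-o(1))\,\frac{(1-\beta)\sqrt{\theta'n\log n}}{2\pi}\int_{2\beta}^{m-2\beta}\frac{dt}{\sigma(t)}.$$
Letting $\beta\to0$ and $\theta'\to\theta$ completes the proof. ∎

*Proof of Theorem 3.* In Lemma 2 we have $h=(1+o(1))\,2\pi/(\gamma b)$, so $\rho=n^{-\gamma^2/2+o(1)}$.

If $\gamma>1$, then $\rho/\sqrt n=o(1/n)$. Part 1 follows from Lemma 2, the inequality $C_{n,K_n}\le C_n$, and Theorem 2.

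If $\gamma<1$, Lemma 2 bounds the loss by $n^{-(1+\gamma^2)/2+o(1)}$. Conversely, for each $\theta\in(\gamma^2,1)$, Lemma 4 shows that the loss is at least $n^{-(1+\theta)/2}$ for all large $n$. ∎

## 7. Conclusions

The threshold of [1] separates two finite-length regimes. Above it, the transmitter pays the usual back-off of order $\sqrt{\log n/n}$. At or below it, randomizing the rate removes that back-off. The correction that remains is $\kappa\log n/n$, and it favors the transmitter when the jammer is at least as strong as the noise. Strictly below the threshold, reaching this performance takes $(1+o(1))\frac L{2\pi}\sqrt{n\log n}$ rates. These results are asymptotic, and they do not give the length at which $C_n$ first exceeds $C$.

## Appendix: Proof of Lemma 1

All estimates are uniform in $J\in[0,J_{Max}]$. Let $T=N+J$ and $\mathbf U=\mathbf s+\mathbf Z$, and let $\varphi_v$ be the density of $\mathcal N(0,vI_n)$. Define
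$$\imath=\log\frac{\varphi_T(\mathbf U)}{\varphi_{P+T}(\mathbf x+\mathbf U)}=nR(J)+\frac{\|\mathbf x\|^2+2\langle\mathbf x,\mathbf U\rangle-(P/T)\|\mathbf U\|^2}{2(P+T)}.\tag{11}$$
We use the elementary bounds
$$\epsilon(w+a)\le2(1+a^2)\epsilon(w),\qquad |\Phi(w+a)-\Phi(w+a')|=O\Big(\frac{|a-a'|(1+a^2+a'^2)}{1+w^2}\Big).\tag{12}$$

### A.1 Normal Approximation

We need Nagaev's inequality [12]. If $W_1,\dots,W_n$ are i.i.d. with mean zero and variance one, then, for an absolute constant $c$ and all $w$,
$$\Big|\Pr\Big[n^{-1/2}\sum_kW_k\le w\Big]-\Phi(w)\Big|\le\frac{c\,\mathbb E|W_1|^3}{\sqrt n\,(1+|w|^3)}.$$

**Lemma 5.** *Let $\|\mathbf x\|^2=nP$ and $\|\mathbf s\|^2=nJ$, with one vector fixed and the other uniform on its sphere. Then, uniformly in $w$,*
$$\Pr\big[\imath\le nR(J)+w\sqrt{nV(J)}\big]=\Phi(w)+O(\epsilon(w)).$$

*Proof.* Write $\langle\mathbf x,\mathbf s\rangle=\sqrt{nPJ}\,\xi$, where $\xi/\sqrt n$ is distributed as a coordinate of a uniform unit vector. In particular, $\mathbb E\xi^4\le3$. With $\alpha=\sqrt{PJ}/(P+T)$, equation (11) becomes
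$$\frac{\imath-nR(J)}{\sqrt n}=\alpha\xi+\Sigma,\qquad \Sigma=\frac{2\langle\mathbf x-\frac PT\mathbf s,\mathbf Z\rangle-\frac PT(\|\mathbf Z\|^2-nN)}{2(P+T)\sqrt n}.$$
Condition on $\mathbf x$ and $\mathbf s$, and rotate $\mathbf x-\frac PT\mathbf s$ onto the direction $(1,\dots,1)$. Then $\Sigma$ is a normalized i.i.d. sum with bounded third moments. Its variance is
$$v_\xi^2=\frac{4N\|\mathbf x-\frac PT\mathbf s\|^2/n+2P^2N^2/T^2}{4(P+T)^2}.$$
This is bounded above and away from zero. Let $v_0^2$ be its value at $\xi=0$. Then $v_\xi=v_0+O(|\xi|/\sqrt n)$, and direct calculation gives $\alpha^2+v_0^2=V(J)$. Nagaev's inequality yields
$$\Pr[\alpha\xi+\Sigma\le w\mid\xi]=\Phi\Big(\frac{w-\alpha\xi}{v_0}\Big)+O\big((1+|\xi|)\,\epsilon(w-\alpha\xi)\big).$$
By (12), the error term has expectation $O(\epsilon(w))$.

Represent $\xi$ as $\sqrt n\,G_1/\|\mathbf G\|$, with $\mathbf G$ a standard normal vector. Since $\xi$ and $\|\mathbf G\|$ are independent,
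$$\mathbb E(\xi-G_1)^2=\mathbb E(1-\|\mathbf G\|/\sqrt n)^2\le2/n.$$
By (12) and the Cauchy–Schwarz inequality, replacing $\xi$ by $G_1$ costs $O(\epsilon(w))$. Finally, $\mathbb E\Phi((w-\alpha G_1)/v_0)=\Phi(w/\sqrt{V(J)})$. Rescaling $w$ gives the lemma. ∎

For $t\in I$, put
$$z=\sqrt{n/V(J)}\,(R(J)-R(t)),\qquad d=\tau(t)-\tau(J).$$
Both quantities have the sign of $t-J$ and are comparable in size to $\sqrt n\,|t-J|$. Both equal $\sqrt n(t-J)/\sigma(J)+O(\sqrt n(t-J)^2)$. Hence $z-d=O(d^2/\sqrt n)$, and
$$\Phi(z)=\Phi(d)+O(\epsilon(d)),\qquad \epsilon(z)\asymp\epsilon(d),\qquad n^{-3/2}=O(\epsilon(d)).\tag{13}$$
In particular, exponentially small probabilities can be absorbed in $O(\epsilon(d))$.

### A.2 Achievability

We apply the random-coding union bound [5] to a spherical code, as in [6]. Let $t=j(x)$. Draw $M=\lceil\sqrt n\,e^{nR(t)}\rceil$ codewords independently and uniformly from the sphere of radius $\sqrt{nP}$. The receiver selects the nearest codeword.

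Fix $\mathbf s$, and let $\vartheta$ be the angle between $\mathbf x$ and $\mathbf y=\mathbf x+\mathbf U$. Outside an event of exponentially small probability, $\cos\vartheta$ is close to $\sqrt{P/(P+T)}$. Then $\sin\vartheta$ and $\cos\vartheta$ are both bounded away from zero. An independent codeword is at least as close to $\mathbf y$ with probability
$$O(\sqrt n)\int_0^\vartheta\sin^{n-2}u\,du\le O(\sqrt n)\,\frac{\sin^{n-1}\vartheta}{(n-1)\cos\vartheta}=O(n^{-1/2}\sin^n\vartheta).$$

Let $\nu=PT/(P+T)$ and $\zeta=\|\mathbf x-\frac P{P+T}\mathbf y\|^2$. Then $\zeta\ge nP\sin^2\vartheta$. Completing the square in (11) gives
$$\imath=\frac n2\Big(\log\frac P\nu+1-\frac\zeta{n\nu}\Big)\le\frac n2\log\frac{nP}\zeta\le-n\log\sin\vartheta.$$
Up to an exponentially small term, the error probability is therefore at most
$$\mathbb E\min\{1,c_2e^{nR(t)-\imath}\}=\Pr[\imath\le nR(t)+\log c_2+\mathcal E],$$
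where $c_2$ is a constant and $\mathcal E$ is an independent standard exponential variable. Condition on $\mathcal E$, and apply Lemma 5 and (12). The result is $1-\Phi(z)+O(\epsilon(z))$. Since $(\log M)/n\ge r(x)$, part 1 follows from (13).

### A.3 Converse

Let $\mathbf s$ be spherical with power $J$. We first show that the density of $\mathbf U$ is at most $c_3\varphi_T$ for a constant $c_3$. For fixed $J$ this is known [13]; the following argument gives uniformity in $J$.

If $\mathbf s$ is spherical of radius $\varrho$, then $\mathbf U$ has density
$$p_\varrho(\mathbf u)=\varphi_N(\mathbf u)\,e^{-\varrho^2/(2N)}\,\mathbb E e^{\varrho\langle\mathbf u,\mathbf e\rangle/N},$$
where $\mathbf e$ is a uniform unit vector. The last factor is log-convex in $\varrho$. Hence
$$p_{\varrho+a}+p_{\varrho-a}\ge2e^{-a^2/(2N)}p_\varrho.$$
Now $\varphi_T=\mathbb E\,p_{\sqrt J\|\mathbf G\|}$. By Stirling's formula, the density of $\|\mathbf G\|$ is at least a constant $c>0$ on $[\sqrt n-1,\sqrt n+1]$. It follows that $\varphi_T\ge2c\,e^{-J/(2N)}p_{\sqrt{nJ}}$, as claimed.

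Consider any code of size $M$. Following the argument of Verdú and Han [14], sum the density bound over the decoding regions. For every threshold $\Lambda$, this gives
$$\Pr[\text{correct}]\le\Pr[\imath>\Lambda]+c_3e^{\Lambda}/M.\tag{14}$$
Codewords of norm less than $\sqrt{nP}$ cause no difficulty in estimating the first term. Stretching such a codeword to norm $\sqrt{nP}$ increases (11), unless the component of $\mathbf U$ along it is below $-\sqrt{nP}/2$. That event has exponentially small probability.

Put $\bar r=(\log M)/n-\eta$ and $z=\sqrt{n/V(J)}\,(R(J)-\bar r)$. First suppose that $R(2J_{Max})\le\bar r\le R(0)+1$. Take $\Lambda=n\bar r-\log(1+z^2)$. The last term of (14) is then $c_3\epsilon(z)$. Since $\log(1+z^2)\le|z|$, Lemma 5 gives
$$\Pr[\text{correct}]\le\Phi\big(z+O(|z|/\sqrt n)\big)+O(\epsilon(z))=\Phi(z)+O(\epsilon(z)).\tag{15}$$
It remains to choose $x$.

- If $\bar r=R(t)$ for some $t\in I$, take $x=\tau(t)$, and apply (15) and (13).
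- If $\bar r>R(-N/2)$, the payoff is $O(n^{-3/2})$, and we take $x=\tau(-N/2)$. For $\bar r\le R(0)+1$, this payoff bound follows from (15). For larger $\bar r$, maximizing (11) over $\mathbf U$ shows that $\imath\le n(R(0)+\frac12)$. With this value of $\Lambda$, (14) makes the payoff exponentially small, uniformly in $M$.
- If $\bar r<R(2J_{Max})$, take $x=\tau(2J_{Max})$. Then $\bar\Phi(x-y)=1$, and the rate is less than $r(x)$.

This proves part 2. ∎
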